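\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\def\bbD{\mathbb{D}}
\def\bbE{\mathbb{E}}
\def\bbO{\mathbb{O}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\def\wtd{\widetilde}
\def\what{\widehat}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\T}{T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{The Capacity of a Decider for Random Orthonormal Basis Matrices}
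\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix $D$, called a decider, selects an orthonormal basis matrix $X$ of a subspace through the condition $X^{\T}D\succeq0$. This paper asks how many prescribed basis matrices one decider can select. For $m$ independent, uniformly distributed real $n\times k$ basis matrices, we prove that there is a sharp threshold at $m=4n/(3k-1)$ whenever $n/k\to\infty$. With high probability, below the threshold some $D$ makes every $X_i^{\T}D$ symmetric positive definite, and above it only $D=0$ makes them all positive semidefinite. The case $k=1$ is the threshold $2n$ of Wendel and Cover. In the same regime we find the threshold for rank-deficient deciders with a prescribed row space, and for deciders of prescribed conditioning. The proofs rest on a sharp version of Gordon's escape theorem for convex cones of matrices that have a rotational symmetry, with one Gaussian matrix acting on all columns.
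\end{abstract}

\medskip
{\small
{\bf Key words.} Orthonormal basis matrix, Stiefel manifold, semidefinite feasibility, phase transition, statistical dimension, trace norm.

\medskip
{\bf Mathematics subject classifications (2020).} 15B52, 52A22, 60D05, 90C22
}

\section{Introduction}\label{sec:intro}
Several models of multi-view subspace learning \cite{luli,wazl} take the form
\[
\max_{X\in\bbO^{n\times k}}\ f_1(X)+f_2(X)\tr(X^{\T}D),\qquad
\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\},
\]
where $f_1$ and $f_2>0$ depend only on the column space $\cR(X)$. Every maximizer satisfies $X^{\T}D\succeq0$. When $X^{\T}D$ is nonsingular, this condition singles out $X$ among the orthonormal basis matrices of $\cR(X)$ \cite{wazl}.

Teng and Li \cite{teli} accordingly call $D$ a \emph{decider}, and they study how the selected basis moves with the subspace. If $X^{\T}D\succ0$ and $\wtd X^{\T}D\succ0$, they prove that, in every unitarily invariant norm,
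\begin{equation}\label{eq:TL}
\|X-\wtd X\|\le\sqrt2\left(1+\frac{2\|D\|_2}{\sigma_k(X^{\T}D)+\sigma_k(\wtd X^{\T}D)}\right)
\|\sin\Theta(\cR(X),\cR(\wtd X))\|.
\end{equation}
They also give a counterpart for rank $r<k$, in which $\sigma_r$ takes the place of $\sigma_k$.

From this point of view, the $nk$ entries of $D$ encode a choice of basis for almost all subspaces at once. It is natural to ask how flexible the encoding is.
\begin{equation}\label{eq:question}
\framebox{\parbox{11cm}{Let $X_1,\dots,X_m\in\bbO^{n\times k}$ be independent and uniformly distributed. For which $m$ is there one $D\ne0$ such that $X_i^{\T}D\succeq0$ for all $i$? How small can the ratios $\|D\|_2/\sigma_k(X_i^{\T}D)$ that govern \eqref{eq:TL} be made?}}
\end{equation}

For $k=1$ this is linear separability. The threshold $m=2n$ follows from the formulas of Wendel \cite{wend} and Cover \cite{cove}. The optimal ratio was predicted by Gardner \cite{gard}, and was established by Shcherbina and Tirozzi \cite{shti} and again by Stojnic \cite{stoj}. For $k\ge2$, each $X_i$ imposes $k(k-1)/2$ linear equations together with a semidefinite constraint. The system $X_i^{\T}D=I_k$ is almost surely solvable when $m\le n/k$, while the symmetry equations alone outnumber the unknowns when $m>2n/(k-1)$. We shall show that the threshold is
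\[
m=\frac{4n}{3k-1},
\]
under the sole assumption that $n/k$ is large, and we shall answer the second question in the same range.

Thresholds for random conic problems are usually obtained from Gordon's theorem \cite{gord}, its convex min--max form \cite{thoh}, or the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{almt}. These concern a uniformly random subspace or an unstructured Gaussian map. They do not apply to \eqref{eq:question} for $k\ge2$, because the same random matrix acts on every column of $D$. Convex estimation problems with this structure have been analyzed by message passing \cite{jamo,lsgp} and by the Kac--Rice formula \cite{asms}, chiefly for a fixed number of columns. Those methods might be adapted to \eqref{eq:question} for fixed $k$, but we know of no treatment of the question for any $k\ge2$.

Our main tool, Theorem~\ref{thm:escape}, gives the exact threshold for every convex cone of matrices with a suitable symmetry, and allows the number of columns to be a small multiple of the number of rows. A central difficulty is to pass from approximate to exact semidefinite feasibility. The same gap arose in ellipsoid fitting, where the approximate threshold \cite{bama} preceded the exact one \cite{cptx,miwe}. Here it is closed by working with the spectral and trace norms.

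{\bf Notation.}
The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. Its spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$. Spaces of matrices carry the inner product $\langle Y,Z\rangle=\tr(Y^{\T}Z)$, to which $\dist$ and all Lipschitz constants refer. The relations $H\succeq0$ and $H\succ0$ include the symmetry of $H$. A \emph{Gaussian} vector or matrix has independent $N(0,1)$ entries. We write $t_+=\max\{t,0\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

\section{Preliminaries}\label{sec:prelim}
This section fixes terminology and states the known results on which we rely.

\subsection{Convex cones}
Let $\cK\subset\bbR^{q\times r}$ be a closed convex cone, with polar cone $\cK^\circ=\{P:\langle P,Y\rangle\le0\ \mbox{for all}\ Y\in\cK\}$. Let $G\in\bbR^{q\times r}$ be Gaussian. The \emph{statistical dimension} \cite{almt} of $\cK$, and the \emph{Gaussian width} of a bounded set $\cT$, are
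\[
\delta(\cK)=\bbE\dist^2(G,\cK^\circ),\qquad w(\cT)=\bbE\sup_{Y\in\cT}\langle G,Y\rangle .
\]
Moreau's decomposition gives $\delta(\cK)+\delta(\cK^\circ)=qr$.

We call a set $\cC\subset\bbR^{q\times r}$ \emph{balanced} if for each $Q\in\bbO^{r\times r}$ there is $O\in\bbO^{q\times q}$ such that $O\,\cC\,Q=\cC$. The polar of a balanced cone is balanced.

\subsection{Gaussian inequalities}
\begin{lemma}[\cite{bolm,dasz}]\label{lm:gauss}
\begin{enumerate}[{\rm(a)}]
\item Let $f$ be a $\beta$-Lipschitz function of a Gaussian vector. Its variance is at most $\beta^2$, and $\bbP(f\ge\mu+s)\le e^{-s^2/(2\beta^2)}$ for $s>0$, where $\mu$ is its mean or its median. The same bound holds for the lower tail.
\item For a Gaussian $G\in\bbR^{a\times b}$ with $a\ge b$,
$\sqrt a-\sqrt b\le\bbE\sigma_b(G)\le\bbE\sigma_1(G)\le\sqrt a+\sqrt b$.
\item {\rm(Sudakov--Fernique)} A $\beta$-Lipschitz image of $\cT$ has Gaussian width at most $\beta\,w(\cT)$.
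\end{enumerate}
\end{lemma}

The variance bound implies that the mean and the median of $f$ differ by at most $\beta$, and that
\begin{equation}\label{eq:rms}
\bbE\big|f-(\bbE f^2)^{1/2}\big|\le\sqrt2\,\beta\quad\mbox{if } f\ge0 .
\end{equation}

\begin{lemma}[{\cite{gord}, \cite[Theorem~3]{thoh}}]\label{lm:gordon}
Let $\cK\subset\bbR^b$ be a closed convex cone and $v\in\bbR^b$. Let $\cG\in\bbR^{b\times a}$, $g\in\bbR^b$ and $h\in\bbR^a$ be independent and Gaussian, and set
\[
\Delta=\min_{\|z\|_2\le1}\dist(\cG z-v,\cK),\qquad
\Delta'=\min_{0\le s\le1}\big(\dist(sg-v,\cK)-s\|h\|_2\big)_+ .
\]
Then $\bbP(\Delta<t)\le2\bbP(\Delta'\le t)$ and $\bbP(\Delta>t)\le2\bbP(\Delta'\ge t)$ for all $t$. In particular,
\begin{equation}\label{eq:gordon}
\bbE\Delta\le2\,\bbE\big(\dist(g-v,\cK)-\|h\|_2\big)_+ .
\end{equation}
\end{lemma}

This is the convex Gaussian min--max theorem for $\min_z\max_y y^{\T}(\cG z-v)$, where $z$ ranges over the unit ball and $y$ over the part of $\cK^\circ$ in the unit ball. Its auxiliary problem has the value $\Delta'$.

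\subsection{Polar decomposition}
\begin{lemma}[Araki and Yamagami \cite{arya}]\label{lm:AY}
For matrices $W,\wtd W$ of the same size,
$\|(WW^{\T})^{1/2}-(\wtd W\wtd W^{\T})^{1/2}\|_{\F}\le\sqrt2\,\|W-\wtd W\|_{\F}$.
\end{lemma}

From now on $X_1,\dots,X_m\in\bbO^{n\times k}$ are independent and uniformly distributed, and
\[
B=\sqrt n\,[X_1,\dots,X_m]^{\T}\in\bbR^{mk\times n}.
\]
We realize $X_i$ as the orthonormal polar factor of a Gaussian $G_i\in\bbR^{n\times k}$. Then $\Gamma=[G_1,\dots,G_m]^{\T}$ is Gaussian, and $\Gamma=RB$, where $R$ is block diagonal with blocks $(G_i^{\T}G_i/n)^{1/2}$.

\begin{lemma}\label{lm:haar}
Let $0<\theta\le1/2$, $4k\le\theta^2n$ and $mk\le5n$. With probability at least $1-11ne^{-\theta^2n/8}$,
\[
\|R-I\|_2\le\theta\quad\mbox{and}\quad\|\Gamma-B\|_2\le8\theta\sqrt n .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:gauss}(a,b), all singular values of a given $G_i$ lie within $\theta\sqrt n$ of $\sqrt n$, except with probability $2e^{-\theta^2n/8}$. Likewise $\|\Gamma\|_2\le4\sqrt n$, except with probability $e^{-n/4}$. On these events $\|B\|_2\le8\sqrt n$, and $\Gamma-B=(R-I)B$.
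\end{proof}

\section{Main results}\label{sec:main}
We treat full-rank and rank-deficient deciders together. For $1\le r\le k$ let
\[
\bbD_r=\{[D_1,0]\in\bbR^{n\times k}:D_1\in\bbR^{n\times r}\},
\]
so that $\bbD_k=\bbR^{n\times k}$. Any other prescribed $r$-dimensional row space reduces to this one, because the substitution $(X_i,D)\to(X_iQ,DQ)$ with a fixed orthogonal $Q$ preserves both the problem and the distribution.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $0<\eps<1$, $1\le r\le k$ and $n\ge C\eps^{-9}k$, and put
\[
m_*=\frac{4n}{4k-r-1}.
\]
For independent uniformly distributed $X_1,\dots,X_m\in\bbO^{n\times k}$, each statement below holds with probability at least $1-Ce^{-c\eps^3n}$.
\begin{enumerate}[{\rm(a)}]
\item If $m\le(1-\eps)m_*$, then some $D\in\bbD_r$ satisfies $X_i^{\T}D\succeq0$ and $\rank(X_i^{\T}D)=r$ for all $i$.
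\item If $m\ge(1+\eps)m_*$, then no nonzero $D\in\bbD_r$ satisfies $X_i^{\T}D\succeq0$ for all $i$.
\item If $m\ge(1+\eps)m_*$ and also $n\ge C\eps^{-4}kr$, then no nonzero $D\in\bbR^{n\times k}$ of rank at most $r$ does so.
\end{enumerate}
\end{theorem}

For the second question in \eqref{eq:question}, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $(G+G^{\T})/2$, where $G\in\bbR^{r\times r}$ is Gaussian, and define
\begin{equation}\label{eq:psi}
\psi(\kappa)=1-\frac{r+1}{2k}+\frac1r\,\bbE\sum_{j=1}^r\Big(\kappa-\frac{\lambda_j}{\sqrt k}\Big)_+^2,
\qquad m_\kappa=\frac{n}{k\,\psi(\kappa)} .
\end{equation}

\begin{theorem}\label{thm:margin}
Let $\kappa>0$ and $0<\eps<1$. There are $C_1,c_1>0$, depending only on $\kappa$ and $\eps$, such that the following holds when $1\le r\le k$ and $n\ge C_1k$. For $X_i$ as above, with probability at least $1-C_1e^{-c_1n}$, a nonzero $D\in\bbD_r$ such that
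\begin{equation}\label{eq:margin}
X_i^{\T}D\succeq0,\qquad \sigma_r(X_i^{\T}D)\ge\kappa\sqrt{k/n}\,\|D\|_2\qquad(1\le i\le m)
\end{equation}
exists if $m\le(1-\eps)m_\kappa$, and does not exist if $m\ge(1+\eps)m_\kappa$.
\end{theorem}

Both proofs use the following general result.

\begin{theorem}\label{thm:escape}
There is an absolute constant $c>0$ with the following property. Let $0<\eps<1$, $\max\{\ell,q\}\le N$ and $r\le c\eps^9N$. Let $\cK\subset\bbR^{q\times r}$ be a balanced closed convex cone, and let $A\in\bbR^{\ell\times q}$ be Gaussian. If
\[
\ell\ge\delta(\cK)/r+\eps N,
\]
then, with probability at least $1-e^{-c\eps^3N}$,
\[
\|AY\|_{\tr}\ge c\,\eps^{3/2}\sqrt N\,\|Y\|_{\tr}\quad\mbox{for all } Y\in\cK .
\]
\end{theorem}

\begin{remark}\label{rk:main}
\begin{enumerate}[(a)]
\item For $r=k$, Theorem~\ref{thm:main}(a,b) puts no restriction on $D$, and $m_*=4n/(3k-1)$. The relative width of the transition is $O((k/n)^{1/9})$. A lower bound on $n/k$ is necessary; see Example~\ref{eg:two}.

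\item The threshold $\delta(\cK)/r$ in Theorem~\ref{thm:escape} is sharp for every balanced cone. Suppose that $\ell\le\delta(\cK)/r-\eps N$, and let $\cL=\{Y:AY=0\}$. The row space of $A$ is distributed as the kernel of a Gaussian matrix with $q-\ell\ge\delta(\cK^\circ)/r+\eps N$ rows. By the theorem, with high probability $\cK^\circ\cap\cL^\perp=\{0\}$, that is, $\cK+\cL=\bbR^{q\times r}$. If also $\cK\cap\cL=\{0\}$, then decomposing $-Y$ for $Y\in\cK$ shows that $\cK$ is a subspace complementary to $\cL$. This would give $\delta(\cK)=\ell r$. Hence $AY=0$ for some nonzero $Y\in\cK$.

\item The symmetry hypothesis cannot simply be dropped. The matrices supported on their first column form a cone with $\delta(\cK)/r=q/r$, yet the conclusion for this cone requires $\ell\ge q$.
\end{enumerate}
\end{remark}

We first compare the map $Z\mapsto AZ$ with an unstructured Gaussian map. We then prove Theorem~\ref{thm:escape}, and finally treat the two sides of the thresholds.

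\subsection{Comparison with an unstructured Gaussian map}
Let $\cS\subset\bbR^{p\times r}$ and $\cC\subset\bbR^{q\times r}$ be nonempty, closed, convex and balanced, with $\|Z\|_{\F}\le2$ on $\cS$. For a linear map $L:\bbR^{p\times r}\to\bbR^{q\times r}$ put
\[
d(L)=\min_{Z\in\cS}\dist(LZ,\cC).
\]
Let $A\in\bbR^{q\times p}$ and $\cG\in\bbR^{qr\times pr}$ be independent and Gaussian. Define $L_1Z=AZ$ and $L_0=r^{-1/2}\cG$, where $\cG$ acts on vectorized matrices.

\begin{lemma}\label{lm:compare}
Let $\max\{p,q\}\le N$ and $r\le\rho^6N$, where $0<\rho\le c_0$ and $c_0$ is a small absolute constant.
\begin{enumerate}[{\rm(a)}]
\item $|\bbE d(L_1)-\bbE d(L_0)|\le C\rho\sqrt N$.
\item With probability at least $1-5e^{-c\rho^4N}$, there are $Z\in\cS$ and $P\in\cC$ such that
\[
r\|Z\|_2^2\le\|Z\|_{\F}^2+\rho,\qquad
\sqrt r\,\|AZ-P\|_2\le2\,\bbE d(L_0)+C\rho\sqrt N .
\]
\end{enumerate}
\end{lemma}

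The proof uses the standard Gaussian interpolation, which also underlies the comparison of spectra of structured Gaussian matrices in \cite{babh}. The point here is that the two models have nearly the same effect at a saddle point whose columns are nearly orthogonal and of equal length. Symmetry forces the saddle point to have this form.

\begin{proof}
\emph{Step 1: regularization.} Put $\lambda=\rho\sqrt N$. Let $f(Z)=\frac\lambda2\|Z\|_{\F}^2$ on $\cS$, and let $g(Y)=\sup_{P\in\cC}\langle Y,P\rangle+\frac\lambda2\|Y\|_{\F}^2$ for $\|Y\|_{\F}\le1$. Both are $+\infty$ elsewhere. They are closed, proper and $\lambda$-strongly convex, so
\[
\Phi(L)=\min_Z\max_Y\big\{\langle Y,LZ\rangle+f(Z)-g(Y)\big\}
\]
has a unique saddle point $(Z,Y)$, characterized by $-L^{\T}Y\in\partial f(Z)$ and $LZ\in\partial g(Y)$. Without the two quadratic terms the value would be $d(L)$. Therefore
\begin{equation}\label{eq:Phi-d}
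d(L)-\lambda/2\le\Phi(L)\le d(L)+2\lambda .
\end{equation}

Let $(Z',Y')$ be the saddle point for $L+E$. Add the strong monotonicity inequalities for $\partial f$ and $\partial g$. The terms containing $L+E$ cancel, leaving
\[
\lambda\big(\|Z'-Z\|_{\F}^2+\|Y'-Y\|_{\F}^2\big)\le-\langle E^{\T}Y,Z'-Z\rangle+\langle EZ,Y'-Y\rangle .
\]
With $\omega(E)=(E^{\T}Y,EZ)$, this gives
\begin{equation}\label{eq:stab}
\|(Z',Y')-(Z,Y)\|_{\F}\le\lambda^{-1}\|\omega(E)\|_{\F}.
\end{equation}
Thus the saddle point is a Lipschitz function of $L$. The saddle inequalities give $\langle Y,EZ'\rangle\le\Phi(L+E)-\Phi(L)\le\langle Y',EZ\rangle$, so $\Phi$ has the Lipschitz derivative $\Phi'(L)E=\langle Y,EZ\rangle$.

The saddle point is differentiable at almost every $L$. By \eqref{eq:stab}, its derivative there factors as $E\mapsto\Lambda\,\omega(E)$ for some linear operator $\Lambda$. Hence
\begin{equation}\label{eq:hess}
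\Phi''(L)[E,E]=\langle\omega(E),\Lambda\,\omega(E)\rangle,\qquad\|\Lambda\|_2\le1/\lambda .
\end{equation}

\emph{Step 2: the Gram matrices are nearly scalar.} Fix $t\in[0,1]$, and let $(Z,Y)$ be the saddle point for $L_t=\sqrt t\,L_1+\sqrt{1-t}\,L_0$. For $S\in\bbR^{r\times r}$ write $\dev S=S-r^{-1}\tr(S)I_r$, and set
\[
\eta^2=\|Z\|_2^2+\|Y\|_2^2+\frac1r,\qquad
\xi=\frac{\|\dev(Z^{\T}Z)\|_2+\|\dev(Y^{\T}Y)\|_2}{\eta^2}.
\]
A change of Euclidean size $s$ in $(A,\cG)$ changes $L_t$ by a map $E$ with $\|EZ\|_{\F}\le s\|Z\|_2$ and $\|E^{\T}Y\|_{\F}\le s\|Y\|_2$. Here we used $\|Z\|_{\F}\le\sqrt r\|Z\|_2$ and the same bound for $Y$. By \eqref{eq:stab}, the saddle point and $\eta$ then move by at most $s\eta/\lambda$. Consequently, for each unit $u\in\bbR^r$, the functions $\|Zu\|_2^2/\eta^2$ and $\|Yu\|_2^2/\eta^2$ of $(A,\cG)$ are $(4/\lambda)$-Lipschitz.

Given $Q\in\bbO^{r\times r}$, choose isometries $T_1Z=O_1ZQ$ and $T_2Y=O_2YQ$ that preserve $\cS$ and $\cC$, respectively. The map $T_2L_tT_1^{-1}$ has the same law as $L_t$, and its saddle point is $(T_1Z,T_2Y)$. So $\bbE[Z^{\T}Z/\eta^2]$ and $\bbE[Y^{\T}Y/\eta^2]$ commute with every $Q$, and are multiples of $I_r$.

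The unit sphere of $\bbR^r$ has a $\frac14$-net of at most $9^r$ points. For symmetric $S$, the norm $\|S\|_2$ is at most twice the maximum of $|u^{\T}Su|$ on this net. Moreover, $\dev$ annihilates multiples of $I_r$ and at most doubles the spectral norm. Lemma~\ref{lm:gauss}(a) now gives
\begin{equation}\label{eq:xi}
\bbP(\xi>s)\le4\cdot9^re^{-cs^2\lambda^2},\qquad\mbox{and hence}\qquad
\bbE\xi\le C\sqrt r/\lambda\le C\rho^2 .
\end{equation}
Since $\|Z\|_{\F}^2+\|Y\|_{\F}^2\le5$, we have $\eta^2\le6/r+\xi\eta^2$. Therefore
\begin{equation}\label{eq:dev2}
\|\dev(Z^{\T}Z)\|_2+\|\dev(Y^{\T}Y)\|_2\le12\,\xi/r\qquad\mbox{if }\xi\le1/2 .
\end{equation}
The sum of the two trace norms never exceeds $10$. So, whatever the value of $\xi$,
\begin{equation}\label{eq:devtr}
\|\dev(Z^{\T}Z)\|_{\tr}+\|\dev(Y^{\T}Y)\|_{\tr}\le20\,\xi .
\end{equation}

\emph{Step 3: interpolation.} With $(Z,Y)$ held fixed, let $\Sigma_j$ be the covariance operator of $\omega(E)$ when $E$ is an independent copy of $L_j$, $j=0,1$. For $0<t<1$ the map $L_t$ has a density, so Gaussian integration by parts and \eqref{eq:hess} yield
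\[
\Big|\frac{d}{dt}\bbE\Phi(L_t)\Big|=\frac12\big|\bbE\tr\big(\Lambda(\Sigma_1-\Sigma_0)\big)\big|
\le\frac1{2\lambda}\,\bbE\|\Sigma_1-\Sigma_0\|_{\tr}.
\]
The diagonal blocks of $\Sigma_1$ are $I_p\otimes Y^{\T}Y$ and $I_q\otimes Z^{\T}Z$. Those of $\Sigma_0$ are $r^{-1}\|Y\|_{\F}^2I$ and $r^{-1}\|Z\|_{\F}^2I$. The off-diagonal blocks of $\Sigma_1$ and $\Sigma_0$ represent the bilinear forms
\[
(U,V)\mapsto\tr\big((Z^{\T}U)(Y^{\T}V)\big)\quad\mbox{and}\quad
(U,V)\mapsto r^{-1}\langle Z,U\rangle\langle Y,V\rangle .
\]
The maps $U\mapsto Z^{\T}U$ and $V\mapsto Y^{\T}V$ have Hilbert--Schmidt norms at most $2\sqrt r$ and $\sqrt r$. The two forms therefore have trace norms at most $2r$ and $2/r$. By \eqref{eq:devtr},
\[
\|\Sigma_1-\Sigma_0\|_{\tr}\le20N\xi+8r .
\]
By \eqref{eq:xi}, the derivative is at most $C\rho\sqrt N$ in modulus. Integrating over $t$ and using \eqref{eq:Phi-d} proves (a).

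\emph{Step 4: the residual.} Take $t=1$. Let $P$ be the projection of $AZ$ onto $\cC$, and let $F=AZ-P$. For every $V$,
\[
\langle V,AZ\rangle-\sup_{P'\in\cC}\langle V,P'\rangle\le\langle V,F\rangle,
\]
with equality when $V$ is a nonnegative multiple of $F$. It follows that $Y=F/\max\{\lambda,\|F\|_{\F}\}$ and that $\Phi(L_1)\ge\|F\|_{\F}-\lambda/2$. By \eqref{eq:Phi-d},
\[
\|F\|_2\le(d(L_1)+3\lambda)\,\|Y\|_2 .
\]
The function $d(L_1)$ is $2$-Lipschitz in $A$, so $d(L_1)\le\bbE d(L_1)+\lambda$ except with probability $e^{-\lambda^2/8}$. If $c_0$ is small, then \eqref{eq:xi} and $r\le\rho^6N$ give $\xi\le\rho/12$ except with probability $4e^{-c\rho^4N}$. On that event \eqref{eq:dev2} gives $r\|Z\|_2^2\le\|Z\|_{\F}^2+\rho$ and $r\|Y\|_2^2\le2$. Together with (a), this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:escape}}
Most rows of $A$ will be used to show that the near-solutions of $AY=0$ in $\cK$ form a set of small width. The next lemma lets the remaining rows eliminate that set. It is a trace norm analogue of Milman's low-$M^*$ estimate (see \cite{gord}), and its proof uses the rotation argument of Maurey and Pisier \cite{pisi}.

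\begin{lemma}\label{lm:lowM}
Let $\cT\subset\{Y\in\bbR^{q\times r}:\|Y\|_{\tr}=1\}$ be nonempty and compact. Let $A\in\bbR^{\ell\times q}$ be Gaussian, with $4r\le\ell\le N$ and $q\le N$. Then
\[
\bbE\min_{Y\in\cT}\|AY\|_{\tr}\ge0.1\sqrt\ell-7\sqrt{N/\ell}\;w(\cT).
\]
\end{lemma}

\begin{proof}
Put
\[
\what A=\begin{bmatrix}A\\ \sqrt\ell\,I_q\end{bmatrix},\qquad
\varphi(A,Y)=\|\what AY\|_{\tr}\le\|AY\|_{\tr}+\sqrt\ell .
\]
Apply Lemma~\ref{lm:gauss}(b) to the restriction of $A$ to $\cR(Y)$. With Jensen's inequality, it gives
\begin{equation}\label{eq:meanphi}
\bbE\varphi(A,Y)\ge\big(\ell+(\sqrt\ell-\sqrt r)^2\big)^{1/2}\ge1.1\sqrt\ell\qquad(Y\in\cT).
\end{equation}

Since $\what A$ is injective, $W=\what AY$ has the same kernel as $Y$ for every $A$, and so $\varphi$ is smooth in $A$. Let $U$ be the partial isometry in the canonical polar decomposition of $W$. Using $Y=\what A^\dagger W$, we find that $\nabla_A\varphi$ consists of the first $\ell$ rows of
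\[
UY^{\T}=(WW^{\T})^{1/2}(\what A^\dagger)^{\T}.
\]
By Lemma~\ref{lm:AY}, the map $Y\mapsto\nabla_A\varphi(A,Y)$ is Lipschitz with constant $\sqrt2\,(1+\|A\|_2/\sqrt\ell)$. The mean of this constant is at most $3\sqrt{2N/\ell}$.

Let $A'$ be an independent copy of $A$, and let $A_s=A\cos s+A'\sin s$. For every $s$, the pair $(A_s,dA_s/ds)$ has the law of $(A,A')$. Integrating over $0\le s\le\pi/2$, and then applying Lemma~\ref{lm:gauss}(c) conditionally on $A$, we get
\begin{align*}
\bbE\max_{Y\in\cT}\big[\bbE\varphi(A',Y)-\varphi(A,Y)\big]
&\le\bbE\max_{Y\in\cT}\big[\varphi(A',Y)-\varphi(A,Y)\big]\\
&\le\frac\pi2\,\bbE\max_{Y\in\cT}\langle\nabla_A\varphi(A,Y),A'\rangle
\le7\sqrt{N/\ell}\;w(\cT).
\end{align*}
Combine this with \eqref{eq:meanphi}.
\end{proof}

To prove Theorem~\ref{thm:escape}, we may assume that $\cK\ne\{0\}$. Put $\rho=c_2\eps^{3/2}$ with a small absolute constant $c_2$, and assume that $r\le\rho^6N$. Then $\rho^4N\ge\rho^{-2}$ is as large as we wish. Split the rows of $A$ into blocks $A_0$ and $A_1$, with $\ell_0$ and $\ell_1=\lfloor\eps N/2\rfloor$ rows. We have
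\[
\ell_1\ge\max\{\eps N/3,\,4r\},\qquad \ell_0r\ge\delta(\cK)+\eps Nr/2 .
\]
Consider the set
\[
\cT=\{Y\in\cK:\ \|Y\|_{\tr}=1,\ \|A_0Y\|_{\tr}\le\rho\sqrt N\},
\]
which depends only on $A_0$.

Let $G\in\bbR^{q\times r}$ be a further independent Gaussian matrix, and put $\tau=\sqrt{\eps/2}$. We apply Lemma~\ref{lm:compare} to the Gaussian matrix $[A_0^{\T},G]$, with
\[
\cC=\cK^\circ,\qquad
\cS=\left\{\begin{bmatrix}Z_0\\ \tau I_r/\sqrt r\end{bmatrix}:\ Z_0\in\bbR^{\ell_0\times r},\ \|Z_0\|_{\F}\le1\right\}.
\]
The set $\cS$ is balanced, with $O=\diag(I,Q^{\T})$. On $\cS$, the map $\sqrt rL_0$ acts as $Z_0\mapsto\cG_0Z_0+\tau g'$, where $\cG_0$ and $g'$ are independent and Gaussian. Use \eqref{eq:gordon} conditionally on $g'$, with the cone $\cK^\circ$ and $v=-\tau g'$. Since $\delta(\cK)\le Nr$,
\[
\bbE\dist^2(g+\tau g',\cK^\circ)=(1+\tau^2)\,\delta(\cK)\le\ell_0r=\bbE\|h\|_2^2 .
\]
Hence \eqref{eq:rms} gives $\bbE d(L_0)\le C$.

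By Lemma~\ref{lm:compare}(b), with probability at least $7/8$ we can therefore write
\[
\tau G=-A_0^{\T}V+P+F,\qquad P\in\cK^\circ,\quad\|V\|_2\le2,\quad\|F\|_2\le C\rho\sqrt N,
\]
where $V=\sqrt rZ_0$. The spectral and trace norms are dual, so every $Y\in\cT$ then satisfies
\[
\tau\langle G,Y\rangle\le2\|A_0Y\|_{\tr}+\|F\|_2\le C\rho\sqrt N .
\]
By Markov's inequality, for a set of $A_0$ of probability at least $3/4$, this event has conditional probability at least $1/2$.

Fix such an $A_0$, and suppose that $\cT\ne\emptyset$. The function $G\mapsto\max_{Y\in\cT}\langle G,Y\rangle$ is $1$-Lipschitz, so its mean is within $1$ of its median. Thus $w(\cT)\le C\rho\sqrt{N/\eps}$. Lemma~\ref{lm:lowM} gives
\[
\bbE_{A_1}\min_{Y\in\cT}\|A_1Y\|_{\tr}\ge0.1\sqrt{\eps N/3}-C\rho\sqrt N/\eps\ge2\rho\sqrt N,
\]
provided $c_2$ is small enough. This minimum is $1$-Lipschitz in $A_1$, so it is at least $\rho\sqrt N$ with probability at least $3/4$.

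Deleting rows does not increase the trace norm. Whether or not $\cT$ is empty, we conclude that
\[
\mu(A):=\min\{\|AY\|_{\tr}:Y\in\cK,\ \|Y\|_{\tr}=1\}\ge\rho\sqrt N
\]
with probability at least $9/16$. The function $\mu$ is $1$-Lipschitz, and concentration about its median yields $\bbP(\mu(A)<\rho\sqrt N/2)\le e^{-\rho^2N/8}$. This proves Theorem~\ref{thm:escape}. \qed

\subsection{Case of $m$ below the threshold}\label{ssec:below}
In the rest of this section, $N=5n$, and $\cK\subset\bbR^{mk\times r}$ is the cone of matrices that consist of $m$ stacked $k\times r$ blocks
\[
\begin{bmatrix}H_i\\0\end{bmatrix},\qquad H_i\in\bbR^{r\times r},\quad H_i\succeq0 .
\]
Let $J\in\cK$ be the element with all $H_i=I_r$. For $D=[D_1,0]$, the conditions $X_i^{\T}D\succeq0$ say that $BD_1\in\cK$. If $\|D\|_2=1$, then \eqref{eq:margin} says that $BD_1\in\kappa\sqrt kJ+\cK$. Every set $sJ+\cK$ is balanced, with $O=I_m\otimes\diag(Q^{\T},I_{k-r})$.

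The projection onto $\cK$ keeps, in each block, the positive part of the symmetric part of the top $r$ rows. Hence, for a Gaussian $g\in\bbR^{mk\times r}$,
\begin{equation}\label{eq:dims}
\begin{gathered}
\delta(\cK)=\frac{mr(r+1)}4,\qquad \frac{\delta(\cK^\circ)}r=\frac{nm}{m_*},\\
\bbE\dist^2(g-\kappa\sqrt kJ,\cK)=mkr\,\psi(\kappa).
\end{gathered}
\end{equation}
In particular $m_0=m_*$ and $\psi(0)\in[\frac12,1]$. The function $\psi$ is nondecreasing, and $\sqrt\psi$ is $1$-Lipschitz because $\|\sqrt kJ\|_{\F}^2=mkr$. So $\frac12\le\psi(\kappa)\le(1+\kappa)^2$ and $km_\kappa\le2n$ for $\kappa\ge0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:dims}, $n\ge\delta(\cK^\circ)/r+\eps N/5$. Apply Theorem~\ref{thm:escape} to $\Gamma^{\T}$ and $\cK^\circ$. Apply Lemma~\ref{lm:haar} with $\theta$ a small multiple of $\eps^{3/2}$. Its factor $11n$ can be absorbed, because $\eps^3n\ge n^{2/3}$. With the required probability, we obtain
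\[
\|B^{\T}P\|_{\tr}\ge\gamma\|P\|_{\tr}\quad\mbox{for all }P\in\cK^\circ,\qquad\gamma=c\,\eps^{3/2}\sqrt n .
\]
We claim that, on this event,
\begin{equation}\label{eq:correct}
\mbox{for every $F$ there is $D''$ with}\quad BD''+F\in\cK,\quad\|D''\|_2\le\|F\|_2/\gamma .
\end{equation}
Otherwise the compact convex set $\{BD''+F:\|D''\|_2\le\|F\|_2/\gamma\}$ is disjoint from $\cK$, and some $P\in\cK^\circ$ has a positive inner product with each of its elements. But the least of these inner products is
\[
\langle P,F\rangle-\|F\|_2\|B^{\T}P\|_{\tr}/\gamma\le0 .
\]
This proves \eqref{eq:correct}. Taking $F=-J$ gives $D_1$ with $BD_1\in J+\cK$, and $D=[D_1,0]$ has the required properties.
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{thm:margin}]
Since $m_\kappa\le m_*$, we may assume \eqref{eq:correct}. Let $\kappa'=\kappa+\eps/4$. Then
\[
\psi(\kappa')\le(1+\sqrt2\,\eps/4)^2\,\psi(\kappa)\le(1+\eps)\psi(\kappa),
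\]
and so $mk\,\psi(\kappa')\le n$.

Apply Lemma~\ref{lm:compare} to $\Gamma$, with $\cS$ the Frobenius unit ball of $\bbR^{n\times r}$ and $\cC=\kappa'\sqrt{k/r}\,J+\cK$. The parameter $\rho$ will depend only on $\kappa$ and $\eps$. By \eqref{eq:gordon}, \eqref{eq:dims} and \eqref{eq:rms}, $\bbE d(L_0)\le C$. Lemma~\ref{lm:compare}(b), together with Lemma~\ref{lm:haar} for $\theta=\rho$, gives a matrix $D'=\sqrt rZ$ such that
\[
\|D'\|_2\le1+\rho,\qquad BD'\in\kappa'\sqrt kJ+\cK+F,\qquad\|F\|_2\le C\rho\sqrt n .
\]
Choose $D''$ by \eqref{eq:correct}, and put $D_1=D'+D''$. Then $BD_1\in\kappa'\sqrt kJ+\cK$ and $\|D_1\|_2\le1+C\rho\,\eps^{-3/2}$. For small $\rho$ this bound is at most $\kappa'/\kappa$, which gives \eqref{eq:margin}. All the lemmas apply once $C_1$ is large, and their failure probabilities sum to at most $C_1e^{-c_1n}$.
\end{proof}

\subsection{Case of $m$ above the threshold}
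Discarding some of the $X_i$ only removes constraints. We may thus take $m$ to be the least integer allowed by the hypothesis, and then $mk\le4n+k\le N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b,c)]
Put $\ell=mk-n$. By \eqref{eq:dims},
\[
\ell-\delta(\cK)/r=nm/m_*-n\ge\eps N/5 .
\]
The space $\cR(\Gamma)$ is a uniformly distributed $n$-dimensional subspace of $\bbR^{mk}$. We can therefore couple $\Gamma$ with a Gaussian $A\in\bbR^{\ell\times mk}$ so that $A\Gamma=0$. Except with probability $e^{-n/4}$, we have $\|A\|_2\le5\sqrt n$.

Apply Lemma~\ref{lm:haar} with $\theta$ a small multiple of $\eps^{3/2}$. For every $D_1$, the matrix $Y=BD_1$ satisfies $ARY=0$, and so
\begin{equation}\label{eq:nearker}
\|AY\|_{\tr}=\|A(I-R)Y\|_{\tr}\le5\theta\sqrt n\,\|Y\|_{\tr}.
\end{equation}
If $Y\in\cK$, this contradicts the conclusion of Theorem~\ref{thm:escape} unless $Y=0$. Since $B$ is almost surely injective, $D_1=0$. This proves (b).

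For (c), write $D=D_1V^{\T}$ with $V\in\bbO^{k\times r}$. If all $X_i^{\T}D\succeq0$, then $Y=BD_1$ lies in the cone $\cK_V$ of matrices with blocks $VH_i$, $H_i\succeq0$. This cone is obtained from $\cK$ by left multiplication with an orthogonal matrix. So it is balanced and has the same statistical dimension.

Take a $\theta$-net of $\bbO^{k\times r}$ in the spectral norm, with at most $(3/\theta)^{kr}$ points. If $n\ge C\eps^{-4}kr$, a union bound gives the conclusion of Theorem~\ref{thm:escape} for all cones $\cK_{V'}$ with $V'$ in the net, with the required probability. Replace $V$ by the nearest $V'$ in the blocks of $Y$. The resulting $Y'\in\cK_{V'}$ satisfies $\|Y'\|_{\tr}=\|Y\|_{\tr}$ and $\|Y'-Y\|_{\tr}\le\theta\|Y\|_{\tr}$. By \eqref{eq:nearker}, $\|AY'\|_{\tr}\le10\theta\sqrt n\,\|Y'\|_{\tr}$. Hence $Y'=0$ and $D=0$.
\end{proof}

\begin{proof}[Proof of nonexistence in Theorem~\ref{thm:margin}]
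Put $v=\kappa\sqrt kJ$. Apply Lemma~\ref{lm:compare} to $\Gamma$, with $\cS$ the Frobenius unit ball and $\cC=v/\sqrt r+\cK$. Then $\sqrt r\,d(L_0)$ is the quantity $\Delta$ of Lemma~\ref{lm:gordon}, with $a=nr$.

Since $v\in\cK$ and $-v\in\cK^\circ$, we have, for $0\le s\le1$,
\[
\dist(sg-v,\cK)\ge\max\big\{s\dist(g-v,\cK),\ \|v\|_{\F}-s\|g\|_{\F}\big\}.
\]
The hypothesis reads $mk\,\psi(\kappa)\ge(1+\eps)n$. It implies that $\|v\|_{\F}\ge\sqrt{nr}\,\kappa/(1+\kappa)$. By \eqref{eq:dims} and \eqref{eq:rms}, it also implies that, with probability at least $7/8$ when $C_1$ is large,
\[
\dist(g-v,\cK)-\|h\|_2\ge\frac\eps4\sqrt{nr},\qquad\|g\|_{\F}+\|h\|_2\le4\sqrt{nr}.
\]
On this event $\Delta'\ge2\beta\sqrt{nr}$, where
\[
2\beta=\min_{0\le s\le1}\max\Big\{\frac{\eps s}4,\ \frac\kappa{1+\kappa}-4s\Big\}>0 .
\]
Lemma~\ref{lm:gordon} gives $\bbE d(L_0)\ge\frac34\beta\sqrt n$. Lemma~\ref{lm:compare}(a), with $\rho$ a small multiple of $\beta$, gives $\bbE d(L_1)\ge\frac12\beta\sqrt n$. By concentration, $d(L_1)\ge\frac14\beta\sqrt n$ except with probability $e^{-\beta^2n/32}$.

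Now suppose that $D=[D_1,0]$ satisfies \eqref{eq:margin} and $\|D\|_2=1$. Then $Z=D_1/\sqrt r$ lies in $\cS$ and $BZ\in\cC$, so $d(L_1)\le\|\Gamma-B\|_2$. By Lemma~\ref{lm:haar} with $\theta=\beta/40$, this is at most $\beta\sqrt n/5$ with the required probability. This contradiction completes the proof.
\end{proof}

\section{Examples}\label{sec:egs}
We evaluate the thresholds at the two ends of the range of $k$, and then show that $n/k$ must be large. The examples are analytic; no simulations are reported.

\begin{example}
For $k=r=1$, formula \eqref{eq:psi} becomes $m_\kappa=n/\bbE(\kappa-g)_+^2$ with $g\sim N(0,1)$. This is Gardner's formula, and $m_*=2n$. For $k=r=2$ and $k=r=3$, the thresholds are $4n/5$ and $n/2$. For $k=3$, deciders of rank one and of rank two reach $2n/5$ and $4n/9$, respectively.
\end{example}

\begin{example}
Let $r=k\to\infty$ with $k=o(n)$. Then $m_*\sim4n/(3k)$, which is one third more than the count $n/k$ for the linear system $X_i^{\T}D=I_k$. By Wigner's semicircle law,
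\[
\psi(\kappa)\to\frac12+\frac1\pi\int_{-\sqrt2}^{\sqrt2}(\kappa-t)_+^2\sqrt{2-t^2}\,dt ,
\]
and the limit equals $1+\kappa^2$ for $\kappa\ge\sqrt2$. Suppose that $mk/n\to\alpha\in(0,1/3]$. By Theorem~\ref{thm:margin}, the least value of $\max_i\|D\|_2/\sigma_k(X_i^{\T}D)$ over all $D$ with $X_i^{\T}D\succ0$ for every $i$ is then $(1+o(1))\sqrt{m/(1-\alpha)}$ in probability.
\end{example}

\begin{example}\label{eg:two}
If $n>k$, two random basis matrices almost surely admit a $D$ with $X_1^{\T}D\succ0$ and $X_2^{\T}D\succ0$.

To see this, consider the pairs for which the pencil $X_1-zX_2$ loses column rank at some complex $z$, including infinity. They form an algebraic set. It does not contain the pair $[e_1,\dots,e_k]$, $[e_2,\dots,e_{k+1}]$ of coordinate bases, so it is a null set in the connected analytic manifold $\bbO^{n\times k}\times\bbO^{n\times k}$.

Outside this set, Kronecker's canonical form \cite[Chapter~XII]{gant} gives $X_i=P\what X_iS$ with $P$ and $S$ real and nonsingular. Apart from zero rows, $(\what X_1,\what X_2)$ is a direct sum of $(j+1)\times j$ pairs
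\[
\begin{bmatrix}I_j\\0\end{bmatrix},\qquad\begin{bmatrix}0\\I_j\end{bmatrix}.
\]
On each block take the $(j+1)\times j$ Hilbert matrix $\what D=[1/(a+b-1)]$. The two products $[1/(a+b-1)]$ and $[1/(a+b)]$ are Gram matrices of monomials, hence positive definite. So $D=P^{-\T}\what DS$ has the required property.

For $n=k+1$ and $r=k\ge11$, we have $2\ge\frac43m_*$. The hypothesis on $n/k$ in Theorem~\ref{thm:main}(b) therefore cannot be replaced by the requirement that $n$ be large.
\end{example}

\section{Concluding remarks}\label{sec:concl}
When $n/k$ is large, one decider can select about $4n/(3k-1)$ independent uniformly distributed basis matrices, and no more. Prescribing an $r$-dimensional row space lowers this number to $4n/(4k-r-1)$. Prescribing the ratio $\|D\|_2/\sigma_r$ that enters the bounds of \cite{teli} lowers it further, to $m_\kappa$ in \eqref{eq:psi}. The underlying Theorem~\ref{thm:escape} shows that, for a balanced cone with few columns, one Gaussian matrix acting on all columns has the same threshold as an unstructured Gaussian map.

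Some questions remain open. We do not expect the exponent $1/9$ in Remark~\ref{rk:main}(a) to be optimal. We have not determined the threshold for $n/k$ when $m\ge3$ is fixed and $k\to\infty$. Finally, for $k=1$ the threshold $2n$ holds for any lines in general position, with only the signs chosen at random. For $k\ge2$, our proof needs the subspaces to be random as well as their bases.

{\small
\begin{thebibliography}{99}

\bibitem{almt}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
{\em Inf. Inference}, 3:224--294, 2014.

\bibitem{arya}
H.~Araki and S.~Yamagami.
An inequality for Hilbert--Schmidt norm.
{\em Comm. Math. Phys.}, 81:89--96, 1981.

\bibitem{asms}
K.~Asgari, A.~Montanari, and B.~Saeed.
Local minima of the empirical risk in high dimension: general theorems and convex examples.
Preprint, 2025.

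\bibitem{babh}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel.
Matrix concentration inequalities and free probability.
{\em Invent. Math.}, 234:419--487, 2023.

\bibitem{bama}
A.~S. Bandeira and A.~Maillard.
Exact threshold for approximate ellipsoid fitting of random points.
arXiv:2310.05787, 2023.

\bibitem{bolm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
{\em Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{cove}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
{\em IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\bibitem{dasz}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366. North-Holland, 2001.

\bibitem{cptx}
S.~de~la Cerda, A.~Potechin, M.~Tulsiani, and J.~Xu.
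Sharp phase transition for ellipsoid fitting.
arXiv:2608.12415, 2026.

\bibitem{gant}
F.~R. Gantmacher.
{\em The Theory of Matrices}, volume~2.
Chelsea, New York, 1959.

\bibitem{gard}
E.~Gardner.
The space of interactions in neural network models.
{\em J. Phys. A}, 21:257--270, 1988.

\bibitem{gord}
Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\bbR^n$.
In {\em Lecture Notes in Math.} 1317, pages 84--106. Springer, 1988.

\bibitem{jamo}
A.~Javanmard and A.~Montanari.
State evolution for general approximate message passing algorithms, with applications to spatial coupling.
{\em Inf. Inference}, 2:115--144, 2013.

\bibitem{lsgp}
B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, and L.~Zdeborov\'a.
Learning Gaussian mixtures with generalized linear models: precise asymptotics in high dimensions.
In {\em Advances in Neural Information Processing Systems} 34, 2021.

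\bibitem{luli}
D.~Lu and R.-C. Li.
Convergence of SCF for locally unitarily invariantizable NEPv.
arXiv:2212.14098, 2022.

\bibitem{miwe}
T.~Misiakiewicz and G.~G. Wen.
The sharp SAT/UNSAT phase transition in random ellipsoid fitting.
arXiv:2608.10184, 2026.

\bibitem{pisi}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In {\em Lecture Notes in Math.} 1206, pages 167--241. Springer, 1986.

\bibitem{shti}
M.~Shcherbina and B.~Tirozzi.
Rigorous solution of the Gardner problem.
{\em Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem{stoj}
M.~Stojnic.
Another look at the Gardner problem.
arXiv:1306.3979, 2013.

\bibitem{teli}
Z.~Teng and R.-C. Li.
Variations of orthonormal basis matrices of subspaces.
arXiv:2304.00304, 2023.

\bibitem{thoh}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: a precise analysis of the estimation error.
In {\em Proc. 28th Conference on Learning Theory}, pages 1683--1709, 2015.

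\bibitem{wazl}
L.~Wang, L.-H. Zhang, and R.-C. Li.
Trace ratio optimization with an application to multi-view learning.
{\em Math. Program.}, 2022. doi:10.1007/s10107-022-01900-w.

\bibitem{wend}
J.~G. Wendel.
A problem in geometric probability.
{\em Math. Scand.}, 11:109--111, 1962.

\end{thebibliography}
}

\end{document}
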